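\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\kb}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pe}{p_{\mathrm{err}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\cds}{\mathrm{CDS}}
\newcommand{\loc}{\mathrm{CPTP}_A}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{\textbf{A direct proof of the conversion rate\\
for symmetric distinguishability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

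\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Salzmann, Datta, Gour,
Wang and Wilde on converting one finite-dimensional binary quantum source into
another. Outside some degenerate cases, the theorem says that the optimal rate
and the strong converse rate, for their scaled trace distance, both equal the
ratio of the quantum Chernoff divergences. This holds under conditional doubly
stochastic maps, and under local channels when the priors agree. Our proof
covers the whole theorem, including the degenerate cases and unequal priors.
The original argument distills a standard resource and then dilutes it. We show
that both stages can be dropped: it is already rate-optimal to guess the label
of the input and prepare the target as though the guess were right. Combined
with Li's multiple Chernoff theorem, the same argument gives the rate for any
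finite alphabet, if the priors have full support and the two divergences are
not both zero.
\end{abstract}

\tableofcontents

\section{Introduction}

Repeating an experiment makes two hypotheses easier to tell apart. It is
therefore natural to ask how many repetitions of one experiment can be
simulated from $n$ repetitions of another. For asymmetric quantum hypothesis
testing, the answer is a ratio of relative entropies \cite{WW19,BST19}.
Salzmann, Datta, Gour, Wang and Wilde \cite{SDGWW21} formulated the Bayesian
version of the question in their resource theory of symmetric
distinguishability. Their main theorem \cite[Theorem~7.4]{SDGWW21} answers it
with a ratio of quantum Chernoff divergences. The purpose of this paper is to
give a simpler proof of that theorem.

\subsection{Overview of the argument and of earlier work}

A binary source emits $\rho_0$ or $\rho_1$ according to a classical label with
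a known prior. Let $\pe$ denote the smallest probability of guessing the label
wrongly. In \cite{SDGWW21}, a conversion has error at most $\varepsilon$ if its
output is within trace distance $\varepsilon\,\pe(\text{target})$ of the
target. For many copies this tolerance is typically exponentially small, which
suggests that a carefully designed protocol is needed.

The proof in \cite{SDGWW21}, which is the only earlier one we know, builds such
a protocol by passing through standard sources called golden units. It first
solves exact distillation of golden units (Theorems~4.3, 4.5 and~4.7 there),
using an error bound for the pretty good measurement in the case of local
channels. It then solves exact dilution in terms of the Thompson metric
(Theorems~5.3 and~5.5), and smooths that metric to obtain the approximate
dilution rate (Lemma~5.17 and Theorem~5.13). Finally, it matches the block
lengths of the two stages (Section~7.1). The quantum Chernoff bound
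\cite{ACM07,NS09} is quoted along the way.

These distillation and dilution results have their own interest, but the
conversion theorem does not need them. Suppose that we guess the input label
and prepare the target accordingly. The procedure fails only if the guess is
wrong, so its trace-distance error is at most $\pe(\text{input})$. It therefore
meets the tolerance whenever
\[
 \pe(\text{input})\le\varepsilon\,\pe(\text{target}).
\]
On the other hand, no free operation makes the label easier to guess, so the
tolerance can be met only if
\[
 \pe(\text{input})\le(1+\varepsilon)\,\pe(\text{target}).
\]
The two conditions differ by a constant factor, which does not affect a
comparison of exponents.

The ingredients are not new. The guess-and-prepare map appears in
\cite[Lemma~3.3]{SDGWW21} for perfectly distinguishable inputs, and
\cite[Remark~3.12]{SDGWW21} uses it to show that the \emph{unscaled} trace
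distance leads to infinite rates. Test-and-prepare channels are also central in
\cite{BST19}, and Mitsuhashi and Tajima \cite[Theorem~1]{MT26} bound a
conversion error by a discrimination error in the same way for finite-group
asymmetry. The necessary condition above is the one obtained from
\cite[Lemmas~2.4 and~3.14]{SDGWW21}; we reprove it by pulling back a
measurement, without the max-relative entropy. Our contribution is the
observation that the guess-and-prepare map already attains the optimal rate for
the \emph{scaled} error.

\subsection{Main results}

All quantum systems are finite-dimensional, and logarithms are to base two. The
free operations are either conditional doubly stochastic ($\cds$) maps or
channels on the quantum system alone ($\loc$).
\begin{itemize}
\item Under $\cds$, and under $\loc$ for equal priors, the least trace-distance
error in converting $\rho_{XA}$ to $\sigma_{XB}$ lies between
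$\pe(\rho_{XA})-\pe(\sigma_{XB})$ and $\pe(\rho_{XA})$
(Proposition~\ref{prop:oneshot}).
\item From these bounds and the quantum Chernoff bound we deduce every case of
\cite[Theorem~7.4]{SDGWW21}, including the strong converse
(Theorem~\ref{thm:main}).
\item For sources over a common finite alphabet with full-support priors, the
rate is the ratio of the multiple Chernoff divergences, provided that they are
not both zero (Corollary~\ref{cor:multi}). This holds under $\cds$, and under
$\loc$ for equal priors. The formula was proposed as an open question in
\cite[Section~8]{SDGWW21}.
\end{itemize}

Section~\ref{sec:ingredients} contains the definitions,
Section~\ref{sec:oneshot} the one-shot bounds, and Section~\ref{sec:asymp} the
rates. No result of \cite{SDGWW21} is used. The quantum Chernoff bound is an
input to both the original proof and ours. We include its known proof in
Appendix~\ref{app:chernoff}, so that Theorem~\ref{thm:main} rests only on
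textbook facts. Corollary~\ref{cor:multi} also uses a theorem of
Li~\cite{Li16}.

\section{Ingredients of the resource theory}
\label{sec:ingredients}

\subsection{Sources, free operations and the error measure}

We use the framework of \cite{SDGWW21}. The initial and target \emph{sources}
are classical--quantum states
\[
 \rho_{XA}=\sum_x p_x\kb{x}\otimes\rho_x,\qquad
 \sigma_{XB}=\sum_x q_x\kb{x}\otimes\sigma_x,
\]
where $x$ ranges over $\mathbb{Z}_k$ and $k\ge2$. For \emph{binary} sources
($k=2$) we write $p=p_0$ and $q=q_0$. Replacing each $\rho_x$ by
$\rho_x^{\otimes n}$, with $n\ge1$, gives the source $\rho^{(n)}_{XA}$. The
minimum error probability is
\[
 \pe(\rho_{XA})\coloneqq 1-\max_{\{\Lambda_x\}\text{ POVM}}
 \sum_x p_x\Tr[\Lambda_x\rho_x].
\]

A $\cds$ map \cite{GGH18} is a finite sum $\sum_j\cP_j\otimes\cE_j$. Here
$\cP_j$ applies a permutation $\pi_j$ to the label, and the $\cE_j$ are
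completely positive maps from $A$ to $B$ whose sum preserves the trace. The
subclass $\loc$ consists of the maps $\id_X\otimes\cE$ with $\cE$ a channel.
Both classes are compact, and $\FO$ stands for either of them. We put
\[
 \Delta_{\FO}(\rho_{XA}\mapsto\sigma_{XB})\coloneqq
 \min_{\cN\in\FO}\tfrac12\|\cN(\rho_{XA})-\sigma_{XB}\|_1 .
\]

The \emph{scaled trace distance} between sources is
$D'(\tau,\sigma)\coloneqq\frac12\|\tau-\sigma\|_1/\pe(\sigma)$. If
$\pe(\sigma)=0$, it is defined to be $0$ for $\tau=\sigma$ and $\infty$
otherwise. In every case, for $0<\varepsilon<\infty$,
\begin{equation}\label{eq:unscale}
 D'(\tau,\sigma)\le\varepsilon
 \quad\Longleftrightarrow\quad
 \tfrac12\|\tau-\sigma\|_1\le\varepsilon\,\pe(\sigma).
\end{equation}

\subsection{The quantum Chernoff divergence}

With zeroth powers read as support projections, the quantum Chernoff divergence
is
\[
 \xi(\rho_0,\rho_1)\coloneqq-\log\min_{0\le s\le1}\Tr[\rho_0^s\rho_1^{1-s}].
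\]
The identity
$2-2\Tr[\sqrt{\rho_0}\sqrt{\rho_1}]=\|\sqrt{\rho_0}-\sqrt{\rho_1}\|_2^2$ shows
that $\xi\ge0$, with equality only if $\rho_0=\rho_1$. Also, $\xi=\infty$
exactly when the two supports are orthogonal.

\begin{theorem}[Quantum Chernoff bound \cite{ACM07,NS09}]\label{thm:chernoff}
Let $\rho_{XA}$ be a binary source with $p\in(0,1)$, and let
$\xi=\xi(\rho_0,\rho_1)$. If $\xi=\infty$, then $\pe(\rho^{(n)}_{XA})=0$ for all
$n$. If $\xi<\infty$, then $\pe(\rho^{(n)}_{XA})=2^{-n\xi+o(n)}$.
\end{theorem}

A proof is given in Appendix~\ref{app:chernoff}.

\section{One-shot transformation task}
\label{sec:oneshot}

\begin{proposition}\label{prop:oneshot}
Let $\rho_{XA}$ and $\sigma_{XB}$ be sources over the same alphabet. Suppose
that $\FO=\cds$, or that $\FO=\loc$ and the priors agree. Then
\begin{equation}\label{eq:oneshot}
 \pe(\rho_{XA})-\pe(\sigma_{XB})
 \;\le\;\Delta_{\FO}(\rho_{XA}\mapsto\sigma_{XB})
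 \;\le\;\pe(\rho_{XA}).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Achievability.} Let $\{\Lambda_g\}$ be an optimal POVM for $\rho_{XA}$.
The joint distribution of the label $x$ and the guess $g$ is
$w(x,g)=p_x\Tr[\Lambda_g\rho_x]$, and $\sum_{x\ne g}w(x,g)=\pe(\rho_{XA})$.

If the priors agree, prepare $\sigma_g$ on guess $g$. That is, take
$\cE(\cdot)=\sum_g\Tr[\Lambda_g\,\cdot\,]\,\sigma_g$. Then
\begin{equation}\label{eq:local}
 (\id\otimes\cE)(\rho_{XA})-\sigma_{XB}
 =\sum_{x,g}w(x,g)\,\kb{x}\otimes(\sigma_g-\sigma_x).
\end{equation}
For arbitrary priors, draw a fresh label $y$ with probability $q_y$, prepare
$\sigma_y$, and add $y-g$ to the register $X$. If $\cS_t$ denotes the
permutation channel of $x\mapsto x+t$, this is the $\cds$ map
$\cN=\sum_{g,y}\cS_{y-g}\otimes q_y\Tr[\Lambda_g\,\cdot\,]\,\sigma_y$. The
output label is $y+(x-g)$, so
\begin{equation}\label{eq:cds}
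 \cN(\rho_{XA})-\sigma_{XB}
 =\sum_{x,g}w(x,g)\,\big((\cS_{x-g}\otimes\id)(\sigma_{XB})-\sigma_{XB}\big).
\end{equation}
In both \eqref{eq:local} and \eqref{eq:cds}, the weight $w(x,g)$ multiplies a
difference of two states. This difference vanishes for $x=g$ and always has
trace norm at most $2$. The triangle inequality gives the upper bound.

\emph{Converse.} Let $\cN=\sum_j\cP_j\otimes\cE_j$ be any $\cds$ map, and let
$\{\Gamma_y\}$ be an optimal POVM for $\sigma_{XB}$. The positive semi-definite
operators $\Lambda'_x=\sum_j\cE_j^\dagger(\Gamma_{\pi_j(x)})$ form a POVM,
because $\sum_x\Lambda'_x=\sum_j\cE_j^\dagger(I)=I$. Hence
$T=\sum_y\kb{y}\otimes\Gamma_y$ satisfies
\[
 \Tr[T\sigma_{XB}]=1-\pe(\sigma_{XB}),\qquad
 \Tr[T\cN(\rho_{XA})]=\sum_xp_x\Tr[\Lambda'_x\rho_x]\le1-\pe(\rho_{XA}).
\]
Since $0\le T\le I$, these two traces differ by at most
$\frac12\|\cN(\rho_{XA})-\sigma_{XB}\|_1$. This gives the lower bound.
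\end{proof}

\section{Asymptotic transformation task}
\label{sec:asymp}

\begin{definition}[Rates {\cite[Section~7]{SDGWW21}}]\label{def:rates}
An $(n,m,\varepsilon)$ \emph{protocol} is a map $\cN\in\FO$ with
$D'\big(\cN(\rho^{(n)}_{XA}),\sigma^{(m)}_{XB}\big)\le\varepsilon$. A number
$R\ge0$ is
\begin{itemize}
\item \emph{achievable} if, for each $\varepsilon>0$ and $0<\delta<R$, an
$(n,\lfloor n(R-\delta)\rfloor,\varepsilon)$ protocol exists for all large $n$;
\item a \emph{strong converse rate} if, for each $\varepsilon,\delta>0$, an
$(n,\lceil n(R+\delta)\rceil,\varepsilon)$ protocol exists for only finitely
many $n$.
\end{itemize}
We write $R_{\FO}$ for the supremum of the achievable rates and
$\widetilde R_{\FO}$ for the infimum of the strong converse rates, with
$\inf\emptyset=\infty$.
\end{definition}

For binary priors put $p_*=\min\{p,1-p\}$ and $q_*=\min\{q,1-q\}$. Then
$(p,1-p)$ majorizes $(q,1-q)$ if and only if $p_*\le q_*$. In ratios of
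divergences we set $\alpha/\beta=\infty$ whenever $\alpha=\infty$ or $\beta=0$.
This includes $\infty/\infty$ and $0/0$.

\begin{theorem}[{\cite[Theorem~7.4]{SDGWW21}}]\label{thm:main}
Let $\rho_{XA}$ and $\sigma_{XB}$ be binary sources with $p,q\in(0,1)$, and put
$\alpha=\xi(\rho_0,\rho_1)$ and $\beta=\xi(\sigma_0,\sigma_1)$. For
$\FO\in\{\cds,\loc\}$ we have
\begin{equation}\label{eq:main}
 R_{\FO}=\widetilde R_{\FO}=\frac{\alpha}{\beta},
\end{equation}
except in the following two situations.
\begin{enumerate}
\item[(i)] If $\FO=\cds$, $\alpha=\beta=0$ and $p_*>q_*$, then $R_{\FO}=0$ and
$\widetilde R_{\FO}=\infty$.
\item[(ii)] If $\FO=\loc$ and $p\ne q$, then $R_{\FO}=0$. In this case
$\widetilde R_{\FO}=0$ for $\beta>0$, and $\widetilde R_{\FO}=\infty$ for
$\beta=0$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $a_n=\pe(\rho^{(n)}_{XA})$ and $b_m=\pe(\sigma^{(m)}_{XB})$. If
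$\alpha=0$, then $\rho_0=\rho_1$ and $a_n=p_*$. Likewise, if $\beta=0$, then
$\sigma_0=\sigma_1$ and $b_m=q_*$.

Call $c\in[0,\infty]$ a \emph{threshold} if the following holds for every
$\varepsilon>0$ and every integer sequence with $m_n/n\to r\in(0,\infty)$: for
all large $n$, an $(n,m_n,\varepsilon)$ protocol exists if $r<c$ and does not
exist if $r>c$. By Definition~\ref{def:rates}, a threshold equals both
$R_{\FO}$ and $\widetilde R_{\FO}$.

\subsubsection{Achievability and strong converse}
\label{sec:generic}

Suppose that neither (i) nor (ii) applies. Proposition~\ref{prop:oneshot} and
\eqref{eq:unscale} give
\begin{equation}\label{eq:key}
 a_n\le\varepsilon b_m
 \quad\Longrightarrow\quad
 \text{an $(n,m,\varepsilon)$ protocol exists}
 \quad\Longrightarrow\quad
 a_n\le(1+\varepsilon)b_m .
\end{equation}
We use Theorem~\ref{thm:chernoff} to check that $\alpha/\beta$ is a threshold.
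\begin{enumerate}
\item[(a)] If $\alpha$ and $\beta$ are finite and not both zero, then
\[
 a_n/b_{m_n}=2^{\,n(r\beta-\alpha)+o(n)} .
\]
This tends to $0$ for $r<\alpha/\beta$ and to $\infty$ for $r>\alpha/\beta$, so
\eqref{eq:key} gives the claim.
\item[(b)] If $\alpha=\infty$, then $a_n=0$, and by \eqref{eq:key} a protocol
always exists. If $\alpha<\infty=\beta$, then $a_n>0=b_{m_n}$ for large $n$, and
by \eqref{eq:key} none exists.
\item[(c)] If $\alpha=\beta=0$, then $p_*\le q_*$ by our assumption. Thus
$q=\eta p+(1-\eta)(1-p)$ for some $\eta\in[0,1]$, and we take $\eta=1$ if $p=q$.
Flip the label with probability $1-\eta$, and replace the quantum system by
$\sigma_0^{\otimes m}$. This map belongs to $\FO$ and produces
$\sigma^{(m)}_{XB}$ exactly, for every $m$.
\end{enumerate}
This proves \eqref{eq:main}.

\subsubsection{The two exceptions}

If $\beta=0$, every free operation is an $(n,m,1/q_*)$ protocol, since the
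trace distance is at most one. Hence $\widetilde R_{\FO}=\infty$.

In situation (i), \eqref{eq:key} still holds, so a protocol requires
$p_*\le(1+\varepsilon)q_*$. This fails for small $\varepsilon$, and therefore
$R_{\FO}=0$.

In situation (ii), free operations preserve the marginal on $X$. The trace
distance to the target is thus at least $|p-q|$, and a protocol requires
$|p-q|\le\varepsilon b_m$. For $\varepsilon<|p-q|$ this fails for all $m$, so
$R_{\FO}=0$. If $\beta>0$, then $b_m\to0$, so for any $\varepsilon$ it fails
once $m$ is large. Hence $\widetilde R_{\FO}=0$. \qed

\begin{remark}[Singular priors]
If $p\in\{0,1\}$, then $a_n=0$ for all $n$, and we may set $\alpha=\infty$.
Similarly, set $\beta=\infty$ if $q\in\{0,1\}$. With these conventions the
theorem and its proof hold for all priors. This recovers
\cite[Remark~7.5]{SDGWW21}.
\end{remark}

\subsection{Larger alphabets}

Li \cite[Theorem~1]{Li16} proved that, for a finite-dimensional source over a
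finite alphabet with all $p_x>0$,
\begin{equation}\label{eq:li}
 \lim_{n\to\infty}-\frac1n\log\pe(\rho^{(n)}_{XA})
 =\min_{x\ne y}\xi(\rho_x,\rho_y).
\end{equation}

\begin{corollary}\label{cor:multi}
Let $\rho_{XA}$ and $\sigma_{XB}$ be sources over the same finite alphabet,
with full-support priors. Suppose that
$\alpha=\min_{x\ne y}\xi(\rho_x,\rho_y)$ and
$\beta=\min_{x\ne y}\xi(\sigma_x,\sigma_y)$ are not both zero. If $\FO=\cds$,
or if $\FO=\loc$ and the priors agree, then
$R_{\FO}=\widetilde R_{\FO}=\alpha/\beta$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:oneshot} holds for every alphabet, and hence so does
\eqref{eq:key}. If $\alpha<\infty$, then $a_n=2^{-n\alpha+o(n)}$ by
\eqref{eq:li}. If $\alpha=\infty$, the $\rho_x$ have pairwise orthogonal
supports and $a_n=0$. The same statements hold for $\beta$ and $b_m$. These are
the only facts used in steps (a) and (b) of Section~\ref{sec:generic}.
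\end{proof}

\section{Summary and open questions}

Under the assumptions of Proposition~\ref{prop:oneshot}, and for a target with
$\pe(\sigma_{XB})>0$, the least scaled conversion error is within $1$ of
$\pe(\rho_{XA})/\pe(\sigma_{XB})$. The ratio formula and its strong converse
follow by comparing the decay exponents of the numerator and the denominator.

We leave two questions open. In case (a) and at a rate $r<\alpha/\beta$, our
protocol has scaled error at most $2^{-n(\alpha-r\beta)+o(n)}$, but we have not
determined the best possible exponent. Also, Corollary~\ref{cor:multi} excludes
$\alpha=\beta=0$. For three or more letters this condition says only that each
source contains a repeated state, so step (c) does not carry over.

\appendix

\section{Proof of Theorem~\ref{thm:chernoff} --- Quantum Chernoff bound}
\label{app:chernoff}

Nothing in this appendix is new. The upper bound is due to Audenaert et
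al.~\cite{ACM07}, and we follow Ozawa's proof of it (see
\cite{Oga10,JOPS12}). The lower bound combines the reduction of Nussbaum and
Szko\l a \cite{NS09} with the classical change of measure from large deviation
theory.

Put $Z(s)=\Tr[\rho_0^s\rho_1^{1-s}]$, which is continuous on $[0,1]$. Let
$K=p\rho_0^{\otimes n}$ and $L=(1-p)\rho_1^{\otimes n}$. The POVM
$\{\Lambda,I-\Lambda\}$ has error $\Tr K-\Tr[\Lambda(K-L)]$. This is minimized
by the Helstrom--Holevo projection $\Pi$ onto the support of the positive part
$(K-L)_+$. With $C=L+(K-L)_+$, we obtain
\[
 a_n\coloneqq\pe(\rho^{(n)}_{XA})=\Tr[K(I-\Pi)]+\Tr[L\Pi]=\Tr[K+L-C].
\]

\paragraph{Upper bound.}
We have $C\ge K$ and $C\ge L$. For $0<s<1$, the maps $t\mapsto t^s$ and
$t\mapsto t^{1-s}$ preserve the order of positive semi-definite matrices
\cite[Theorem~V.1.9]{Bha97}. Therefore
\begin{align*}
 0&\le\Tr[(C^s-K^s)(C^{1-s}-L^{1-s})]\\
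  &=\Tr C-\Tr[K^sC^{1-s}]-\Tr[C^sL^{1-s}]+\Tr[K^sL^{1-s}]
  \;\le\;\Tr[C-K-L]+\Tr[K^sL^{1-s}].
\end{align*}
Thus $a_n\le\Tr[K^sL^{1-s}]\le Z(s)^n$. Taking the infimum over $s$ gives
$a_n\le2^{-n\xi}$, which also settles the case $\xi=\infty$.

\paragraph{Lower bound.}
Let $\xi<\infty$. Write $\rho_0=\sum_i\lambda_i\kb{u_i}$ and
$\rho_1=\sum_j\mu_j\kb{v_j}$ in orthonormal bases, and set
\[
 P(i,j)=\lambda_i|\langle u_i|v_j\rangle|^2,\qquad
 Q(i,j)=\mu_j|\langle u_i|v_j\rangle|^2,\qquad
 \Omega=\{(i,j):P(i,j)Q(i,j)>0\}.
\]
Then $Z(s)=\sum_\Omega P^sQ^{1-s}$, so $\Omega$ is nonempty. Let
$\mathbf i,\mathbf j$ index the $n$-fold product bases. Since $\Pi$ is a
projection and $|z|^2+|z'|^2\ge\frac12|z+z'|^2$,
\begin{equation}\label{eq:ns}
 a_n\ge p_*\sum_{\mathbf i,\mathbf j}\Big(
 \lambda_{\mathbf i}|\langle u_{\mathbf i}|(I-\Pi)|v_{\mathbf j}\rangle|^2
 +\mu_{\mathbf j}|\langle u_{\mathbf i}|\Pi|v_{\mathbf j}\rangle|^2\Big)
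 \ge\frac{p_*}{2}\sum_{\Omega^n}\min\{P^{\otimes n},Q^{\otimes n}\}.
\end{equation}

Let $s$ minimize $Z$ on $[0,1]$, and consider the probability distribution
$W=P^sQ^{1-s}/Z(s)$ on $\Omega$. Let $\theta$ and $V$ be the mean and variance
of $\log(P/Q)$ under $W$, and let $S$ be the sum of $n$ independent copies of
this variable. Since $Z'(s)=\theta Z(s)\ln2$, minimality gives
$(1-s)\theta\ge0$ and $-s\theta\ge0$, also when $s$ is an endpoint. Hence
$(1-s)S$ and $-sS$ are both at least $-|S-n\theta|$. By Jensen's inequality and
$\mathbb E|S-n\theta|\le\sqrt{nV}$,
\[
 \sum_{\Omega^n}\min\{P^{\otimes n},Q^{\otimes n}\}
 =Z(s)^n\,\mathbb E\,2^{\min\{(1-s)S,\,-sS\}}
 \ge Z(s)^n\,\mathbb E\,2^{-|S-n\theta|}
 \ge2^{-n\xi-\sqrt{nV}} .
\]
Together with \eqref{eq:ns} and the upper bound, this yields
$a_n=2^{-n\xi+o(n)}$. \qed

\end{document}
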